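\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Short Convergence Proofs for Privacy Preserving Gossip Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the two convergence theorems for the gossip learning algorithm of Bayram, Belabbas and Ba\c{s}ar: geometric convergence of (i) private push-sum and (ii) the distributed projection for Tuning without Forgetting. For push-sum, we measure the error of each agent against its own weight. One application of the triangle inequality then gives the limit and an explicit rate together, with no uniform lower bound on the weights and no ergodic theorem for matrix products. For the projection, we apply a classical compactness argument on the finite-dimensional span of the agents' responses. This removes the manifold theory, the dichotomy theorem for simultaneous projections, and all three standing assumptions of the original proof. We also deduce an error bound for the nested algorithm with finitely many gossip rounds.
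\end{abstract}

\section{Introduction}\label{sec:introduction}

When a model is trained on one sample after another, a new update can undo what was learned before. Tuning without Forgetting (TwF) counters this in Neural ODEs by projecting each update onto the directions that leave the earlier outputs unchanged to first order~\cite{twf,geometric}. Bayram, Belabbas and Ba\c{s}ar~\cite{source} compute this projection over a network in which the earlier samples are private. Each agent projects onto its own constraint, the results are averaged by the private push-sum protocol of~\cite{gao}, and the two steps are repeated. Their convergence result consists of two theorems: the averaging converges geometrically~\cite[Thm.~1]{source}, and so does the repeated projection~\cite[Thm.~2]{source}. We prove both from the definitions.

Geometric convergence of push-sum is well known~\cite{kempe,nedic}. The usual proof shows that products of stochastic matrices approach rank one, bounds the push-sum weights away from zero uniformly in time, and then estimates a quotient~\cite{nedic,lin}. Gao and Wang~\cite[Thm.~1]{gaowang} obtain an explicit rate in this way for a variant of the private protocol. The proof in~\cite{source} has the same three parts, and treats the first by scrambling matrices and ergodicity coefficients. Gerencs\'er and Hendrickx~\cite[Thm.~3]{gh} avoid the bound on the weights. They follow a broadcast from the heaviest agent and estimate its effect on the largest and on the smallest ratio.

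Our proof needs only one estimate. The errors of the agents sum to zero, so a constant may be subtracted from every entry of the transition matrix without changing its action on them. What remains is at most a fixed fraction of the matrix that transports the weights, and hence the ratio of error to weight contracts. The subtraction is the device of Markov and Doeblin; see~\cite{seneta}. The resulting inequality is a non-sharp relative of Hopf's bound on the oscillation of ratios~\cite{hopf,eveson}, and the monotonicity of the quantity that we track appears in~\cite{iutzeler}. What we add is this direct derivation of its geometric decay.

The repeated projection is the method of simultaneous projections, which goes back to Cimmino~\cite{cimmino}. The proof in~\cite{source} uses the submanifold results of~\cite{geometric} to show that a sum of normal spaces is closed. It then invokes the dichotomy theorem stated in~\cite[Thm.~1.2]{rz21}, which supplies the convergence. That sum is finite-dimensional, and we use this fact to finish the proof directly. The technique here is not new: the strict decrease of the norm is used in~\cite[Sec.~2]{rz21} to identify fixed points, and combining it with compactness is standard for paracontracting matrices~\cite{nelson}. Our point is that these few lines are the entire proof.

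In summary, the paper contains the following:
\begin{itemize}
\item A proof of the push-sum theorem from a single inequality, with an explicit rate in terms of the diameter of the graph.
\item A one-paragraph proof of the projection theorem, valid at every control and without Assumptions (A.1)--(A.3) of~\cite{source}.
\item An error bound for the two loops run together, when gossip stops after finitely many rounds and the agents hold different iterates.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

Let $\cC$ be the finite nonempty set of protected agents, that is, those whose samples have already been learned, and let $a:=|\cC|$. Agent $r\in\cC$ holds a sample $(x^r,y^r)\in\mathbb{R}^n\times\mathbb{R}^{n_o}$. The agents communicate over an undirected graph $G_\cC$, in which $N_r$ is the set of neighbors of $r$. All sums and maxima over agents range over $\cC$.

\paragraph{Neural ODE Model:} The shared model is $\dot x=f(x,u)$ on $[0,1]$, followed by a linear readout $R:\mathbb{R}^n\to\mathbb{R}^{n_o}$. Here $f$ is smooth with bounded Jacobians, and the control $u$ lies in the Hilbert space $\cU:=L^2([0,1],\mathbb{R}^p)$. Fix $u$. Let $x_r(t)$ be the trajectory that starts at $x^r$, and let $\Phi_r$ be the state transition matrix of $\dot z=\partial_xf(x_r(t),u(t))z$. The \emph{response} of agent $r$ is the bounded function
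\[
g_r(t):=R\,\Phi_r(1,t)\,\partial_uf(x_r(t),u(t))\in\mathbb{R}^{n_o\times p}.
\]
TwF takes its updates from the subspace
\begin{equation}\label{eqn:kernel}
\ker(u,\cC):=\Big\{\beta\in\cU \;\Big|\; \int_0^1 g_r(t)\beta(t)\,dt=0\ \text{ for all } r\in\cC\Big\}.
\end{equation}
As in~\cite{source}, $P^u_\cC$ and $P^u_r$ are defined as the orthogonal projections onto $\ker(u,\cC)$ and $\ker(u,\{r\})$. That paper assumes bracket generation (A.1), nonsingularity (A.2) and non-collinearity of the responses (A.3), and takes $u$ to memorize the samples in $\cC$. Under these hypotheses it interprets the kernels as tangent spaces. We work with the same operators, but do not use the hypotheses or the interpretation.

\paragraph{Private Push-Sum:} Agent $r$ keeps a state $\pi_r[m]\in\cU$ and a weight $\omega_r[m]\in\mathbb{R}$, with $\omega_r[0]=1$. (The weight in~\cite{source} is a vector with identical entries, which amounts to the same thing.) One round of the protocol is
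\begin{equation}\label{eqn:pushsum}
\pi_r[m+1]=\sum_j p^1_{jr}[m]\,\pi_j[m],\qquad
\omega_r[m+1]=\sum_j p^2_{jr}[m]\,\omega_j[m].
\end{equation}
For a fixed $\kappa>0$ and for $i=1,2$, the coefficients drawn by sender $j$ satisfy
\begin{equation}\label{eqn:coefficients}
p^i_{jr}[m]\ge\kappa\ \text{ if } r\in N_j\cup\{j\},\qquad
p^i_{jr}[m]=0\ \text{ otherwise},\qquad
\sum_r p^i_{jr}[m]=1.
\end{equation}
During the masking phase $m<K$, the matrices $p^1[m]$ and $p^2[m]$ may differ. For $m\ge K$ they equal a common matrix $p[m]$. Since $\omega_r[m]\ge\kappa^m>0$, the estimate $\hat\pi_r[m]:=\pi_r[m]/\omega_r[m]$ is well defined. Our results hold for every realization of the coefficients.

\section{Main Results}\label{sec:main}

The algorithm of~\cite{source} approximates $P^u_\cC\,\xi$ for a candidate update $\xi\in\cU$. We treat its inner loop (gossip), its middle loop (projection), and then the two together. The proofs are collected in Section~\ref{sec:proof}.

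\subsection{Convergence of the Gossip Loop}

The target of the inner loop, and the largest error after $m$ rounds, are
\[
\bar\pi:=\frac1a\sum_r\pi_r[0],\qquad E[m]:=\max_r\|\hat\pi_r[m]-\bar\pi\|.
\]
The following is~\cite[Thm.~1]{source} with the rate written out.

\begin{theorem}\label{thm:gossip}
Let $G_\cC$ be connected, and let $D\ge1$ be an integer no smaller than its diameter. Then
\[
E[m]\le(1-\kappa^D)^{\lfloor (m-K)/D\rfloor}\,E[K]\qquad\text{for all } m\ge K.
\]
\end{theorem}

The masking phase affects only the constant, and by a bounded amount.

\begin{corollary}\label{cor:gossip}
In the setting of Theorem~\ref{thm:gossip}, for every $M\ge K$,
\[
E[M]\le\varepsilon_M\max_r\|\pi_r[0]\|,\qquad
\varepsilon_M:=(1+a\kappa^{-K})(1-\kappa^D)^{\lfloor (M-K)/D\rfloor}.
\]
\end{corollary}

\subsection{Convergence of the Projection Loop}

With exact averaging, one step of the middle loop applies the operator
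\[
T:=\frac1a\sum_r P^u_r .
\]
The following is~\cite[Thm.~2]{source} without its hypotheses on the model and the control.

\begin{theorem}\label{thm:projection}
For every $u\in\cU$ and every finite nonempty $\cC$, there is $\rho\in[0,1)$ such that, in operator norm,
\[
\|T^s-P^u_\cC\|\le\rho^s\qquad\text{for all } s\ge1.
\]
\end{theorem}

\subsection{Nested Execution}

After finitely many gossip rounds the agents need not agree, so each continues from its own estimate. Set $\beta^0_r:=\xi$ for all $r$. Given the iterates $\beta^s_j$, run $M$ rounds of~\eqref{eqn:pushsum} from $\pi_j[0]=P^u_j\beta^s_j$ and $\omega_j[0]=1$, and set $\beta_r^{s+1}:=\hat\pi_r[M]$.

\begin{corollary}\label{cor:nested}
Let $G_\cC$ be connected, $M\ge K$ and $S\ge1$. Then
\[
\max_r\|\beta^S_r-P^u_\cC\,\xi\|\le\big(\rho^S+(1+\varepsilon_M)^S-1\big)\|\xi\|.
\]
\end{corollary}

If $S\varepsilon_M\le1$, the right-hand side is at most $(\rho^S+2S\varepsilon_M)\|\xi\|$. For a fixed instance, an error of $\delta\|\xi\|$ is therefore reached with both $S$ and $M$ of order $\log(1/\delta)$.

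\section{Proofs}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:gossip}]
Let $e_r[m]:=\pi_r[m]-\omega_r[m]\bar\pi$, so that $E[m]=\max_r\|e_r[m]\|/\omega_r[m]$. Every round, masked or not, preserves $\sum_r\pi_r$ and $\sum_r\omega_r$. Hence $\sum_re_r[m]=0$ for all $m$.

For $K\le m<m'$, the stochastic matrix $Q:=p[m]\cdots p[m'-1]$ carries both $e$ and $\omega$ from time $m$ to time $m'$. Let $\eta\ge0$ be its smallest entry. As $Q_{jr}\le1$, we have $0\le Q_{jr}-\eta\le(1-\eta)Q_{jr}$, and therefore
\begin{equation}\label{eqn:key}
\|e_r[m']\|=\Big\|\sum_j(Q_{jr}-\eta)\,e_j[m]\Big\|
\le(1-\eta)E[m]\sum_jQ_{jr}\,\omega_j[m]
=(1-\eta)E[m]\,\omega_r[m'].
\end{equation}
That is, $E[m']\le(1-\eta)E[m]$. If $m'=m+D$, then $\eta\ge\kappa^D$, because any two agents are joined by a walk of exactly $D$ steps once self-loops are allowed. So from time $K$ on, $E$ never increases, and it contracts by the factor $1-\kappa^D$ every $D$ rounds.
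\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:projection}]
Let $W_r\subset\cU$ be the span of the $n_o$ rows of $g_r$, and let $W:=\sum_rW_r$. These spaces are finite-dimensional, and by~\eqref{eqn:kernel} the operators $P^u_r$ and $P^u_\cC$ project onto $W_r^\perp$ and $W^\perp$. We may assume $W\ne\{0\}$, since otherwise $T=P^u_\cC=I$. Each $P^u_r$ fixes every vector of $W^\perp$, and it maps $W$ into $W$ because $w-P^u_rw\in W_r$. Hence $T$ has both properties. A unit vector $w\in W$ is not orthogonal to itself, so $w\notin W_r^\perp$ for some $r$. By Pythagoras, $\|P^u_rw\|<1$ for this $r$, and $\|P^u_jw\|\le1$ for all $j$. Thus $\|Tw\|<1$. The unit sphere of $W$ is compact, so the maximum $\rho$ of $\|Tw\|$ on it is less than $1$. For any $\beta\in\cU$ we have $\beta-P^u_\cC\beta\in W$, and so
\[
\|T^s\beta-P^u_\cC\beta\|=\|T^s(\beta-P^u_\cC\beta)\|\le\rho^s\|\beta-P^u_\cC\beta\|\le\rho^s\|\beta\|.\qedhere
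\]
\end{proof}

Both theorems of~\cite{source} are now proved. The rest of the section derives the corollaries and compares the rates with earlier ones.

\begin{proof}[Proof of Corollary~\ref{cor:gossip}]
Let $b:=\max_j\|\pi_j[0]\|$. The state $\pi_r[K]$ is a combination of the $\pi_j[0]$ with coefficients in $[0,1]$, so its norm is at most $ab$. Together with $\omega_r[K]\ge\kappa^K$ and $\|\bar\pi\|\le b$, this gives $E[K]\le(1+a\kappa^{-K})b$. Now apply Theorem~\ref{thm:gossip}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nested}]
Let $d_s:=\max_r\|\beta_r^s-T^s\xi\|$, so that $d_0=0$. The operators $P^u_j$ and $T$ have norm at most $1$. Hence the inputs $P^u_j\beta_j^s$ have norm at most $\|\xi\|+d_s$, and their average lies within $d_s$ of $T^{s+1}\xi$. Corollary~\ref{cor:gossip} gives
\[
d_{s+1}\le d_s+\varepsilon_M(\|\xi\|+d_s).
\]
By induction, $\|\xi\|+d_S\le(1+\varepsilon_M)^S\|\xi\|$. Finally, $\|T^S\xi-P^u_\cC\xi\|\le\rho^S\|\xi\|$ by Theorem~\ref{thm:projection}.
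\end{proof}

\begin{remark}[Gossip rate]
The statement of~\cite[Thm.~1]{source} names no rate, but its proof works with the factor $1-\kappa^\upsilon$ per block of $\upsilon=\lfloor a/2\rfloor$ rounds, where $a\ge2$. Theorem~\ref{thm:gossip} is at least as fast when $D\le\upsilon$, which covers the rings and complete graphs studied there.

For the remaining graphs, the same subtraction gives that rate in Doeblin's usual form. A center $v$ of a spanning tree is within distance $\upsilon$ of every agent. So for $m\ge K$ and $m'=m+\upsilon$, all entries in column $v$ of $Q$ are at least $\kappa^\upsilon$. Subtracting $\kappa^\upsilon$ from this column alone leaves a nonnegative matrix with row sums $1-\kappa^\upsilon$, whence
\[
\sum_r\|e_r[m+\upsilon]\|\le(1-\kappa^\upsilon)\sum_r\|e_r[m]\|.
\]
With nothing subtracted, we see that this sum never increases after time $K$, when it is at most $aE[K]$. For $m\ge K+D$ we also have $\omega_r[m]\ge\kappa^D\sum_j\omega_j[m-D]=a\kappa^D$. For such $m$, therefore,
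\[
E[m]\le\kappa^{-D}(1-\kappa^\upsilon)^{\lfloor(m-K)/\upsilon\rfloor}E[K].
\]
\end{remark}

\begin{remark}[Other protocols]
The proof of Theorem~\ref{thm:gossip} asks of the masking phase only that it preserve the two sums and keep the weights positive. It also applies unchanged to strongly connected directed graphs. It thus covers the protocol of~\cite{gaowang}, which masks the states with coefficients of either sign, and $D=a-1$ gives the rate $(1-\kappa^{a-1})^{1/(a-1)}$ proved there.
\end{remark}

\begin{remark}[Projection rate]
The number $\rho$ in the proof of Theorem~\ref{thm:projection} is the exact rate. Indeed, $T$ is symmetric on $W$, so it has a unit eigenvector $w\in W$ whose eigenvalue has modulus $\rho$. Since $P^u_\cC w=0$, we get $\|T^s-P^u_\cC\|=\rho^s$. Nothing is lost, therefore, against the optimal bound of~\cite{rz17}.
\end{remark}

\section{Worked Examples}\label{sec:examples}

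Two examples with $a=2$, both computed exactly, show the role of the two error terms in Corollary~\ref{cor:nested}.

\smallskip
\noindent\textbf{Nearly collinear responses:} Let $W_1$ and $W_2$ be lines at an angle $\theta\in(0,\pi/2]$. Their two bisectors are eigenvectors of $T$, with eigenvalues $(1\pm\cos\theta)/2$. Hence $\rho=(1+\cos\theta)/2$, as in the formula for two subspaces in~\cite{rz17}. Since $\rho\to1$ as $\theta\to0$, the rate must depend on the responses, and not only on the number of agents.

\smallskip
\noindent\textbf{A fixed number of gossip rounds:} Take $K=1$ and $\kappa=1/3$, and in every call use
\[
p^1[0]=\frac13\begin{pmatrix}2&1\\2&1\end{pmatrix},\qquad
p^2[0]=p[m]=\frac13\begin{pmatrix}2&1\\1&2\end{pmatrix}\quad(m\ge1).
\]
Both weights stay equal to $1$. The masked round produces the states $(1\pm\frac13)\bar\pi$, and each later round divides their difference by $3$. The outputs are thus $(1\pm3^{-M})\bar\pi$. Now let $0\ne\xi\in\ker(u,\cC)$. The local projections fix all multiples of $\xi$, so the two iterates are $(1\pm3^{-M})\xi$ for every $s\ge1$, whereas $P^u_\cC\xi=\xi$. For fixed $M$, the nested error therefore need not tend to zero as $S\to\infty$. The remark in~\cite{source} that the nested loops converge for large $M$ should be read as convergence up to a gossip error, which Corollary~\ref{cor:nested} bounds.

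\section{Conclusion and Future Work}

Both convergence theorems for privacy preserving gossip learning follow in a few lines from the definitions. The gossip theorem comes down to inequality~\eqref{eqn:key}, and the projection theorem to compactness of the unit sphere in the span of the responses. The privacy guarantees of~\cite{source} are separate statements, which we have not examined.

Our bounds concern one projection at a fixed control. A natural next step is to find conditions that keep $\rho$ away from $1$ along the whole training trajectory, so that $S$ and $M$ can be chosen once in advance.

\end{document}
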